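# Good Arm Identification without the Error Rate: Exact Exponents for the Later Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

In good arm identification (GAI), an agent samples $K$ arms and outputs, one after another, those whose means exceed a threshold. For error rate $\delta$ and $L=\log(1/\delta)$, the $\lambda$-th output takes $T_\lambda L$ samples to first order, with $T_\lambda$ determined by the instance. We ask how small the remainder can be, uniformly over instances with nearly tied arms, when the sampling strategy depends on $\delta$ only through the arms deleted so far. The HDoC algorithm of Kano et al. has this form.

For $2\le\lambda<K$, the optimal exponent of $L$ in the remainder lies strictly between $2/3$ and $1$. If $K>\lambda(\lambda+1)/2$, it is the root of $\gamma^{2\lambda-1}=(2-2\gamma)^{\lambda-1}$. If $s=(\lambda-1)/(K-\lambda)$ is an integer, it is the root of $\gamma^{s+1}=(2-2\gamma)^s$. For the second output, this gives $\sqrt3-1$ with three arms and $0.7709\ldots$ with four or more. We also characterize the exponents attainable jointly for the first $\Lambda$ outputs when $K>\Lambda(\Lambda+1)/2$. No strategy of this form is optimal for two of the outputs $2,\dots,\Lambda$. In contrast, a strategy that knows $\delta$ attains exponent $2/3$ for all outputs at once.

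## 1 Introduction

In a stochastic bandit, an agent chooses one of $K$ arms in each round and observes a random reward from it. In fixed-confidence pure exploration, the agent must answer a question about the means with error probability at most $\delta$, using few samples. Many algorithms use $\delta$ only to decide when the evidence suffices, and choose arms without it. For best arm identification this costs nothing to first order (Garivier & Kaufmann, 2016).

Kano et al. (2017) introduced GAI, in which each arm above a threshold is reported as soon as it is verified. The goal is to make all the output times $\tau_1,\tau_2,\dots$ small together. They proved a first-order lower bound and nearly matched it with HDoC, which pulls the undeleted arm with the largest UCB score. That score does not involve $\delta$. This property is useful when, for example, a trial starts before a regulator has fixed the required level of evidence.

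The remainder in their upper bound diverges as the $\lambda$-th and $(\lambda+1)$-th best means approach each other. Their Section 3.3 explains the difficulty and leaves it open. The agent should favor one of two similar arms, but in doing so it may neglect the better one.

Later work treats other aspects of the problem. Cho et al. (2025) attain the exact first-order constant for every output with a horizon-free strategy, assuming distinct means. For a single output, Sticky Track-and-Stop is first-order optimal on each fixed instance, including tied ones (Degenne & Koolen, 2019), and Poiani et al. (2026) analyze it for finite $\delta$. Jourdan et al. (2026) give another single-output rule that does not use $\delta$. The bounds of Katz-Samuels & Jamieson (2020) and Li & Cheung (2026) involve extra multiplicative factors, so they do not determine the remainder. In regret minimization, Salomon & Audibert (2011) showed that not knowing the horizon worsens the attainable tail bounds.

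We determine how far a strategy of HDoC's form can overcome near ties. Until the first deletion, such a strategy does not know how long its favorite arm must be pulled, so it must sometimes change favorites. For a single output, the pulls of an abandoned favorite are lost. In GAI they can be reused for a later output, provided that the abandoned arms are few and nearly optimal. The exponents come from this balance.

We make three contributions. First, we prove lower bounds showing that ignorance of $\delta$ raises the exponent above $2/3$ for every $\lambda<K$. Second, we give two strategies, Relay and Ladder, that match these bounds in the cases listed in the abstract. Third, we find the exact trade-off among the outputs when $K$ is large. It shows that the simultaneous optimality available at first order does not extend to the remainder.

## 2 Good Arm Identification without the Error Rate

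We first define the model and the remainder, and then state the lower bounds. Table 1 collects the notation.

### 2.1 Problem Formulation

There are $K\ge2$ Bernoulli arms with unknown means $\mu_i$, and a known threshold $\xi\in(0,1)$. Arm $i$ is good if $\mu_i>\xi$. Instances with a mean equal to $\xi$ are excluded throughout.

An algorithm consists of a *sampling strategy* and an *identification criterion*. In each round the strategy pulls an active arm. The criterion may then delete active arms, each of which is either *output* as good or *discarded*. The run ends at round $\tau_{\rm stop}$, when no arm is active. Let $\tau_\lambda$ be the round of the $\lambda$-th output, or $\tau_{\rm stop}$ if there is none.

**Definition 1** ($\delta$-PAC; Kano et al., 2017). An algorithm is $\delta$-PAC if, for every instance and every $\lambda\in[K]$, the following holds with probability at least $1-\delta$. If at least $\lambda$ arms are good, then at least $\lambda$ arms are output and the first $\lambda$ are good. Otherwise fewer than $\lambda$ arms are output.

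**Definition 2** ($\delta$-free). A *$\delta$-free algorithm* is a family of $\delta$-PAC algorithms, one for each $\delta$, with a common sampling strategy. That is, the pulled arm is a fixed function of a random seed and of the past pulls, rewards and deletions.

The criterion may depend on $\delta$ arbitrarily, and the strategy may be tuned to a particular $\lambda$. HDoC, APT-G and the strategy of Cho et al. (2025) have this form. LUCB-G does not.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $L$ | $\log(1/\delta)$ |
| $N_i,\ \hat\mu_i$ | Current number of pulls and empirical mean of arm $i$ |
| $\hat\mu_{i,n}$ | Mean of the first $n$ rewards of arm $i$ |
| $d_i$ | $d(\mu_i,\xi)$, where $d$ is the binary relative entropy |
| $D$ | $\max_{x\in[0,1]}d(x,\xi)$ |
| $T_\lambda$ | Sum of $1/d_i$ over the $\lambda$ best arms |
| $\rho(\gamma),\ q(\gamma)$ | $\gamma/(2-2\gamma)$ and $\gamma\rho(\gamma)$ |
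| $\psi(s)$ | The root $\gamma\in(2/3,1)$ of $\gamma\rho(\gamma)^s=1$, for $s>0$ |

The root $\psi(s)$ is unique, and it decreases to $2/3$ as $s\to\infty$. The function $q$ is increasing, and $q(\gamma)>1$ exactly when $\gamma>\sqrt3-1$.

Fix $0<\eta<\min\{\xi,1-\xi\}/2$ and let $I=[\xi+\eta,1-\eta]$. Let $\mathcal M_\lambda$ be the set of instances with all means in $[\eta,\xi-\eta]\cup I$ and at least $\lambda$ good arms. These arms are separated from the threshold but not from each other. Define the remainder and its exponent by
$$
R_\lambda(L)=\sup_{\mu\in\mathcal M_\lambda}\big(\mathbb E_\mu[\tau_\lambda]-T_\lambda L\big)_+,\qquad
g_\lambda=\limsup_{L\to\infty}\frac{\log(1+R_\lambda(L))}{\log L}.
$$
Let $g^*(K,\lambda)$ be the infimum of $g_\lambda$ over $\delta$-free algorithms. Excluding exact ties would not change $R_\lambda$, because $\mathbb E_\mu[\tau_\lambda]=\sum_{t\ge0}\mathbb P_\mu[\tau_\lambda>t]$ is lower semicontinuous in $\mu$.

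Below, $c$ and $C$ are positive constants that may change from line to line. They do not depend on $L$ or on the instance, and $L$ is assumed large.

The lower and upper bounds both pass through one quantity. For a set $S$ of arms and a vector $N$ of counts, put
$$
\Gamma(S)=\Big(\max_{i\notin S}\mu_i-\min_{i\in S}\mu_i\Big)_+,\qquad
\Phi_\lambda(N,L)=\min_{|S|=\lambda}\Big\{\sum_{i\notin S}N_i+L\,\Gamma(S)\Big\},
$$
with $\Gamma([K])=0$. The two terms are the pulls wasted outside $S$ and the cost of verifying $S$ in place of the best arms. If $\mu\in\mathcal M_\lambda$ and $S$ consists of $\lambda$ good arms, then
$$
c\,\Gamma(S)\le\sum_{i\in S}\frac1{d_i}-T_\lambda\le C\,\Gamma(S).\tag{1}
$$
Indeed, $1/d(\cdot,\xi)$ has a negative continuous derivative on $I$. One exchange of arms gives the left inequality, and at most $\lambda$ exchanges give the right one.

### 2.2 Lower Bounds on the Remainder

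The following theorem is proved in Section 5.

**Theorem 1.** Every $\delta$-free algorithm satisfies the following.

(i) If $2\le\lambda<K$, then
$$
g_\lambda\ge\psi\Big(\Big\lceil\frac{\lambda-1}{K-\lambda}\Big\rceil\Big)>\frac23 .
$$

(ii) Let $1\le\lambda\le\kappa$, $K>\kappa(\kappa+1)/2$ and $2/3\le\beta\le\gamma<1$. If $g_\kappa\le\beta$ and $g_\lambda\le\gamma$, then
$$
\gamma\,q(\beta)^{\lambda-1}\ge1 .
$$

(iii) If $g_\kappa<1$ for some $\kappa<K$, then $\limsup_{L\to\infty}R_1(L)\log L/L>0$.

Part (ii) links different outputs: a small remainder for a later output forces a large one for an earlier output.

## 3 Algorithms

We begin with a baseline that knows $\delta$ and then use it inside two $\delta$-free strategies. All three use a relative-entropy version of the criterion of Kano et al. Arm $i$ is deleted as soon as
$$
N_i\,d(\hat\mu_i,\xi)\ge\log(4KN_i^2/\delta),\tag{2}
$$
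and it is output if $\hat\mu_i>\xi$. To *bring an arm to $n$* means to pull it until it has at least $n$ pulls or is deleted.

### 3.1 Baseline Algorithm

The following routine combines explore-then-commit with the shortest-remaining-time rule of scheduling (Schrage, 1968).

**Finish$(\hat L)$.**

1. Bring every active arm to $\hat L^{2/3}$.
2. For each active arm with $\hat\mu_i>\xi$, compute $\hat r_i=\hat L/d(\hat\mu_i,\xi)-N_i$.
3. In increasing order of $\hat r_i$, pull each of these arms until it is deleted. Then do the same for the other active arms, in any order.

The baseline runs Finish$(L)$ from the first round.

### 3.2 Proposed Algorithms

Both strategies draw $U$ uniformly from $[0,1]$ and use the grid
$$
n_j=\lceil\exp(q^{\,j+U})\rceil,\qquad j\in\mathbb Z,
$$
for a constant $q>1$. Both run as below **until the first deletion**. They then switch to Finish$(\hat L)$, where $\hat L$ is the left side of (2) for the deleted arm. Neither uses $\delta$ or $\eta$.

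**Relay$(\beta)$**, for $\sqrt3-1<\beta<1$. Set $q=q(\beta)$. In epoch $u=0,1,\dots$:

1. Bring every arm to $\lceil n_u^\beta\rceil$.
2. Let $a_u$ maximize $\hat\mu_{i,\lceil n_u^\beta\rceil}$, and bring $a_u$ to $n_{u+1}$.

**Ladder$(\lambda)$**, for $2\le\lambda<K$. Set $k=K-\lambda$, $\gamma=\psi((\lambda-1)/k)$ and $q=\rho(\gamma)^{1/k}$. To *move an arm to rung $j$* means to assign it rung $j$ and then bring it to $n_j$. Initially, move one arm to each of the rungs $2-\lambda,\dots,0$. At the start of epoch $u=0,1,\dots$, each of the rungs $u-\lambda+2,\dots,u$ holds one arm. The epoch has two steps:

1. Move the other $k+1$ arms to rung $u-\lambda+1$, called the *floor*.
2. For $j=u-\lambda+1,\dots,u$ in turn, move the arm on rung $j$ with the largest $\hat\mu_{i,n_j}$ to rung $j+1$.

Relay chooses favorites that are nearly best. Ladder only checks that its heavily pulled arms nearly beat $K-\lambda$ other arms. When $K-\lambda$ is small, it can check this against arms that already have many samples.

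The next two theorems are proved in Appendices A and B.

**Theorem 2.** The baseline, Relay and Ladder are $\delta$-PAC.

**Theorem 3.**

(i) The baseline has $R_\lambda(L)=O(L^{2/3}\sqrt{\log L})$ for every $\lambda$.

(ii) Relay$(\beta)$ has $R_1(L)=O(L/\log L)$ and, for every $\lambda\ge2$,
$$
R_\lambda(L)=O\big(L^{\max\{\beta,\ q(\beta)^{1-\lambda}\}}\sqrt{\log L}\big).
$$

(iii) Ladder$(\lambda)$ has $R_\lambda(L)=O\big(L^{\psi((\lambda-1)/(K-\lambda))}\sqrt{\log L}\big)$.

Combining Theorems 1–3 gives our main results.

**Corollary 1.** Let $2\le\lambda<K$ and $s=(\lambda-1)/(K-\lambda)$. Then
$$
\psi(\lceil s\rceil)\le g^*(K,\lambda)\le\psi\big(\max\{s,1-1/\lambda\}\big).
$$
In particular, $g^*(K,\lambda)=\psi(s)$ if $s$ is an integer. Moreover, $g^*(K,\lambda)=\psi(1-1/\lambda)$ if $K>\lambda(\lambda+1)/2$.

*Proof.* The lower bound is Theorem 1(i). Note that
$$
\beta\,q(\beta)^{\lambda-1}=\big(\beta\rho(\beta)^{1-1/\lambda}\big)^\lambda.\tag{3}
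$$
Thus $\beta=\psi(1-1/\lambda)$ satisfies $q(\beta)^{1-\lambda}=\beta$. The upper bound follows by using either Relay with this $\beta$ or Ladder. The last claim follows from (3) and Theorem 1(ii), with $\kappa=\lambda$ and $\beta=\gamma=\max\{g_\lambda,2/3\}$. ∎

**Corollary 2.** Let $\Lambda\ge2$, $K>\Lambda(\Lambda+1)/2$ and $e_1,\dots,e_\Lambda\in[0,1]$. Some $\delta$-free algorithm has $g_\lambda\le e_\lambda$ for all $\lambda\le\Lambda$ if and only if, for some $\beta\in(\sqrt3-1,1)$,
$$
e_\lambda\ge\max\{\beta,\ q(\beta)^{1-\lambda}\}\qquad\text{for all }\lambda\le\Lambda.\tag{4}
$$
No $\delta$-free algorithm attains $g^*(K,\lambda)$ for two different $\lambda\in\{2,\dots,\Lambda\}$.

*Proof.* Relay$(\beta)$ shows sufficiency. Necessity is trivial if every $e_\lambda$ equals $1$.

Otherwise let $e_\kappa$ be the smallest entry and put $\beta=\max\{e_\kappa,2/3\}$. Theorem 1(ii) gives $\beta q(\beta)^{\kappa-1}\ge1$. Hence $q(\beta)>1$, so $\beta=e_\kappa>\sqrt3-1$, and (4) holds for $\lambda\ge\kappa$. For $\lambda<\kappa$, either $e_\lambda=1$ or Theorem 1(ii) applies with $\gamma=e_\lambda$. Both cases give (4).

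For $\lambda\ge2$, the right side of (4) is minimized only at $\beta=\psi(1-1/\lambda)$. These values are distinct, which proves the last claim. ∎

**Remark 1.** Under (2), the number of pulls at which an arm is deleted depends only on its own rewards. Hence $\tau_{\rm stop}$ does not depend on the strategy, as Kano et al. observed for their criterion. Lemma 5 then gives $R_K(L)=O(\sqrt{L\log L})$, which is why Theorem 1(i) excludes $\lambda=K$.

### 3.3 Gap between Lower and Upper Bounds

We have not determined $g^*(K,\lambda)$ when $K\le\lambda(\lambda+1)/2$ and $s$ is not an integer. In those cases the two bounds of Corollary 1 differ by less than $0.03$.

Our results hold for fixed $K$ and concern the worst instance for each $\delta$. They do not rule out a logarithmic remainder on a fixed instance, with a coefficient that depends on the gaps between arms.

## 4 Numerical Values

Table 2 evaluates Corollary 1. The entries are rounded roots of the defining equations.

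**Table 2: The exponent $g^*(K,\lambda)$.** Intervals mark the open cases.

| | $\lambda=2$ | $\lambda=3$ | $\lambda=4$ | $\lambda=5$ | $\lambda=6$ |
|---|---|---|---|---|---|
| $K=3$ | 0.732 | | | | |
| $K=4$ | 0.771 | 0.704 | | | |
| $K=5$ | 0.771 | 0.732 | 0.693 | | |
| $K=6$ | 0.771 | [0.732, 0.754] | [0.704, 0.714] | 0.687 | |
| $K=7$ | 0.771 | 0.754 | 0.732 | 0.704 | 0.683 |

To illustrate Corollary 2, take $K\ge7$. An algorithm with the optimal $g_3\approx0.754$ must have $g_2\ge\sqrt{g_3}\approx0.868$, although $0.771$ is attainable for the second output alone.

## 5 Proof of Theorem 1

We draw the reward sequence of every arm in advance. The *free run* is the run of the sampling strategy in which no arm is ever deleted. It does not depend on $\delta$.

The free run reaches *level* $n\in\mathbb N$ in the first round in which some arm has $n$ pulls. Call that arm the *leader* $A[n]$, and let $N[n]$ be the vector of counts in that round. The first lemma reduces the problem to the free run, by the change of measure of Lai & Robbins (1985).

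**Lemma 1.** For all large $n$ and all $\mu\in I^K$,
$$
\mathbb E_\mu\big[\Phi_\lambda(N[n],n)\big]\le C\big(R_\lambda(3Dn)+n^{2/3}\big).
$$

*Proof.* Run the algorithm with $L=3Dn$, and put $\ell_i=(L-L^{2/3})/d_i>n$. Let $E_i$ be the event that arm $i$ is output with fewer than $\ell_i$ pulls. It depends on arm $i$ only through its first $\lfloor\ell_i\rfloor$ rewards.

Let $\mu'$ be $\mu$ with $\mu_i$ replaced by $\xi-1/L$. If $i$ is output, then either it is among the first $K-1$ outputs or there are $K$ outputs. Hence $\mathbb P_{\mu'}[E_i]\le2\delta$.

The log-likelihood ratio of $\mu$ to $\mu'$ on those $\lfloor\ell_i\rfloor$ rewards has bounded increments. Its mean under $\mu$ is at most $L-L^{2/3}+C$. Splitting according to whether it exceeds $L-L^{2/3}/2$, and using Hoeffding's inequality, we get
$$
\mathbb P_\mu[E_i]\le2e^{-L^{2/3}/2}+e^{-cL^{1/3}}.
$$

Thus, with probability at least $1-1/L$, all arms are output and no $E_i$ occurs. On this event nothing is deleted up to level $n$, so the run agrees with the free run until then. Let $S$ be the set of the first $\lambda$ outputs. By (1),
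$$
\tau_\lambda\ge\sum_{i\in S}\ell_i+\sum_{i\notin S}N_i[n]\ge T_\lambda L-CL^{2/3}+c\,\Phi_\lambda(N[n],n).
$$
The right side is always at most $CL$. The exceptional event therefore costs only a constant when we take expectations. ∎

We next keep track of the orders of magnitude of the counts. Let $\theta$ be the midpoint of $I$, and let $\nu\to\infty$ along an infinite set of integers. A *scenario* assigns to each $\nu$ an instance $\mu$, a level $n\ge\nu$, and an event $E$ determined by the free run up to level $n$, such that:

- $\mu\to(\theta,\dots,\theta)$ and $\mathbb P_\mu[E]\ge\nu^{-o(1)}$;
- on $E$, the leader $A[n]$ is one fixed arm;
- uniformly on $E$, $1+N_i[n]=\nu^{x_i+o(1)}$ for constants $x_i\ge0$.

We call $x_i$ the *height* of arm $i$, and $x=\max_ix_i$ the *top height*. Thus $n=\nu^{x+o(1)}$.

**Lemma 2.**

(a) *Refining.* Suppose that $\nu\le n\le\nu^{O(1)}$, that $E$ is determined by the free run up to level $n$, and that the first condition above holds. Then, along a subsequence, some sub-event of $E$ gives a scenario at level $n$.

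(b) *Raising.* In a scenario, let $B$ be a set of arms of height at most $y$, where $y>0$. There is an $\epsilon=\nu^{-y/2+o(1)}$ such that adding $\epsilon$ to every mean in $B$ gives a scenario with the same level, event and heights.

*Proof.* (a) Partition $E$ according to the leader and the values $\lfloor\log_2(1+N_i[n])\rfloor$. There are $\nu^{o(1)}$ cells. Keep the most probable one, and pass to a subsequence on which the leader is constant and the exponents converge.

(b) Choose an integer $\bar N=\nu^{y+o(1)}$ that bounds the counts of the arms in $B$ on $E$, and put $\epsilon=\bar N^{-1/2}$. The event $E$ depends on each arm of $B$ only through its first $\bar N$ rewards. For the raised instance $\mu'$, the Cauchy–Schwarz inequality gives
$$
\mathbb P_\mu[E]^2\le\mathbb P_{\mu'}[E]\prod_{i\in B}\Big(1+\frac{\epsilon^2}{\mu_i'(1-\mu_i')}\Big)^{\bar N}\le C\,\mathbb P_{\mu'}[E].\tag{5}
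$$
Hence $\mathbb P_{\mu'}[E]\ge\nu^{-o(1)}$. ∎

A small remainder restricts the possible heights.

**Lemma 3.** Suppose that $g_\lambda\le\gamma$, where $2/3\le\gamma<1$. Consider a scenario with top height $x$.

(a) At most $\lambda$ arms have height greater than $\gamma x$.

(b) Let $H$ be a set of arms with $1\le|H|\le\lambda$, and let $y>0$. Suppose that more than $\lambda-|H|$ arms outside $H$ have mean at least $\min_{i\in H}\mu_i+\nu^{-y/2+o(1)}$. Then
$$
\min_{i\in H}x_i\le\max\{\gamma x,\ \rho(\gamma)y\}.
$$

*Proof.* For $x'\ge x$, put $n'=\max\{n,\lceil\nu^{x'}\rceil\}$. Lemma 1 gives
$$
\mathbb E_\mu\big[\Phi_\lambda(N[n'],n')\big]\le\nu^{\gamma x'+o(1)}.\tag{6}
$$

(a) If $\lambda+1$ arms have height at least $h>0$, every set of size $\lambda$ omits one of them. Then $\Phi_\lambda(N[n'],n')\ge\nu^{h+o(1)}$ on $E$. Since $\mathbb P_\mu[E]\ge\nu^{-o(1)}$, (6) with $x'=x$ gives $h\le\gamma x$.

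(b) Let $h=\min_{i\in H}x_i$, and assume $h>\gamma x$. A set $S$ of size $\lambda$ either omits an arm of $H$, or contains $H$ and omits one of the better arms. Hence, on $E$,
$$
\Phi_\lambda(N[n'],n')\ge\nu^{\min\{h,\ x'-y/2\}+o(1)}.
$$
For $x\le x'<h/\gamma$, (6) forces $x'-y/2\le\gamma x'$. Letting $x'\uparrow h/\gamma$ gives $h\le\rho(\gamma)y$. ∎

The next lemma forces a change of leader and stops the run when it happens.

**Lemma 4.** Suppose that $g_\kappa\le\beta$, where $2/3\le\beta<1$. In a scenario with top height $x$, let $B$ be a set of at least $\kappa$ arms that does not contain the leader. Suppose that every arm in $B$ has the maximal mean and height at most $y$, where $y>0$. Then, for any $x''>\max\{x,\rho(\beta)y\}$, there is a scenario in which:

- no height has decreased, and the top height is at most $x''$;
- $B$ is exactly the set of arms of maximal mean, and it contains the leader;
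- some arm outside $B$ also has the top height.

*Proof.* Raise $B$ by Lemma 2(b). Choose a level $n''=\nu^{x''+o(1)}$ such that $n''/n$ is a power of two, and refine $E$ at level $n''$.

The leader of this refined scenario has height $x''>\max\{\beta x'',\rho(\beta)y\}$. It must lie in $B$. Otherwise Lemma 3(b), applied to $(\kappa,\beta)$ with $H$ consisting of this leader, would be violated.

Thus, on a sub-event of $E$ of probability $\nu^{-o(1)}$, we have $A[n]\notin B$ and $A[n'']\in B$. For one of the $O(\log\nu)$ levels $m\in\{n,2n,4n,\dots,n''/2\}$, the event
$$
E\cap\{A[m]\notin B,\ A[2m]\in B\}
$$
therefore has probability at least $\nu^{-o(1)}$. It is determined by the free run up to level $2m$, so we can refine it at that level. On this event an arm outside $B$ has at least $m$ pulls, so some arm outside $B$ has the top height. ∎

Suppose now that $g_\kappa<1$ for some $\kappa<K$. Start from the instance $(\theta,\dots,\theta)$ and refine the sure event at level $\nu$. Apply Lemma 4 with $y=1$ and with $B$ the set of all arms except the leader. We obtain a scenario $\mathcal S_1$ with the following properties:

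- All arms except one, called $a$, share the maximal mean.
- The leader is not $a$, and both the leader and $a$ have the top height, which we call $x^*$.

*Proof of Theorem 1(i).* We may assume $g_\lambda<1$. Put $\gamma=\max\{g_\lambda,2/3\}$, $\rho=\rho(\gamma)\ge1$ and $k=K-\lambda$. List the arms of $\mathcal S_1$ by decreasing height, with $a$ first. Their heights satisfy $x^*=x_{(1)}=x_{(2)}\ge\dots\ge x_{(K)}$.

Let $2\le j\le\lambda$, and let $y>0$ satisfy $y\ge x_{(j+k)}$. In $\mathcal S_1$, raise the arms in positions $j+k,\dots,K$. There are $\lambda-j+1$ of them, and they already had the maximal mean. Lemma 3(b), with $H$ the first $j$ arms, gives
$$
x_{(j)}\le\max\{\gamma x^*,\rho y\}.\tag{7}
$$
Raising does not change heights, so (7) is a statement about $\mathcal S_1$ for every such $j$ and $y$.

Let $r=\lceil(\lambda-1)/k\rceil$. Then $2+(r-1)k\le\lambda<2+rk\le K$, and Lemma 3(a) gives $x_{(2+rk)}\le\gamma x^*$. Applying (7) $r$ times yields $x^*=x_{(2)}\le\gamma\rho^rx^*$. Hence $\gamma\ge\psi(r)>2/3$, and so $g_\lambda=\gamma\ge\psi(r)$. ∎

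*Proof of Theorem 1(ii).* Suppose that $\gamma q(\beta)^{\lambda-1}<1$. Since $\gamma<1$, we can choose $Q>\max\{1,q(\beta)\}$ with $\gamma Q^{\lambda-1}<1$.

We construct scenarios $\mathcal S_1,\dots,\mathcal S_\lambda$. Writing $B_j$ for the set of arms of maximal mean in $\mathcal S_j$, we maintain three properties:

1. The leader lies in $B_j$, and the top height lies in $[x^*,Q^{j-1}x^*]$.
2. At least $j$ arms outside $B_j$ have height at least $x^*$.
3. $|B_j|\ge K-1-\sum_{i=1}^{j-1}(\kappa-i)$.

These hold for $\mathcal S_1$. Suppose they hold for some $j<\lambda$, and let $x$ be the top height of $\mathcal S_j$. Then $\beta x\le\gamma Q^{\lambda-1}x^*<x^*$. By Lemma 3(a), at most $\kappa$ arms have height greater than $\beta x$. By property 2, at least $j$ of them lie outside $B_j$.

Let $B_{j+1}$ consist of the arms of $B_j$ with height at most $\beta x$. This removes at most $\kappa-j$ arms, including the leader. Property 3 follows, and
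$$
|B_{j+1}|\ge K-1-\kappa(\kappa-1)/2\ge\kappa.
$$
Apply Lemma 4 with $B=B_{j+1}$, $y=\beta x$ and $x''=Qx$. This is allowed because $\rho(\beta)y=q(\beta)x$. The resulting scenario $\mathcal S_{j+1}$ has property 1. It has property 2 because the previous leader is one more arm outside $B_{j+1}$ of height at least $x^*$.

In $\mathcal S_\lambda$, the leader and $\lambda$ other arms have height at least $x^*$. This exceeds $\gamma$ times the top height, contradicting Lemma 3(a). ∎

*Proof of Theorem 1(iii).* Let $\beta=\max\{g_\kappa,2/3\}$, and let $n$ be large. Under $(\theta,\dots,\theta)$, some arm $a$ has $\mathbb P[A[n]=a]\ge1/K$. Add $n^{-1/2}$ to all other means, and work under the new instance. By (5) with $\bar N=n$, we still have $\mathbb P[A[n]=a]\ge c$.

Choose $n'\in[n^{1/(1-\beta)},2n^{1/(1-\beta)})$ with $n'/n$ a power of two. If $A[n']=a$, then $\Phi_\kappa(N[n'],n')\ge n'/\sqrt n$, because $\kappa<K$. Lemma 1 and Markov's inequality give $\mathbb P[A[n']=a]\le n^{-1/2+o(1)}$.

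Hence some $m\in\{n,2n,4n,\dots,n'/2\}$ has $\mathbb P[A[m]\ne A[2m]]\ge c/\log m$. On that event two arms have at least $m$ pulls, so $\Phi_1(N[2m],2m)\ge m$. Lemma 1 now gives $R_1(6Dm)\ge cm/\log m$, and $m$ can be arbitrarily large. ∎

## 6 Conclusion

We studied how well near ties can be handled by GAI strategies that, like HDoC, sample without the error rate. For $2\le\lambda<K$, the best uniform remainder has an exponent strictly between $2/3$ and $1$. We found this exponent exactly when $K>\lambda(\lambda+1)/2$ and when $K-\lambda$ divides $\lambda-1$. For large $K$, the outputs compete with each other, and the one-parameter family Relay$(\beta)$ attains every Pareto-optimal profile of exponents. The intermediate cases of Section 3.3 remain open.

## A Proof of Theorem 2

Let $M_i$ be the first $n$ with $n\,d(\hat\mu_{i,n},\xi)\ge\log(4Kn^2/\delta)$. Since $\mu_i\ne\xi$, it is finite almost surely. Each strategy pulls an active arm in every round, so $\tau_{\rm stop}=\sum_iM_i<\infty$.

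If $\hat\mu_{i,n}$ and $\mu_i$ lie on opposite sides of $\xi$, then $d(\hat\mu_{i,n},\mu_i)\ge d(\hat\mu_{i,n},\xi)$. By the Chernoff bound, the probability that some arm is labeled wrongly is at most
$$
K\sum_{n\ge1}\frac{\delta}{4Kn^2}<\delta.
$$
Outside this event, exactly the good arms are output. ∎

## B Proof of Theorem 3

The strategies use three known devices: a doubly exponential grid (see Besson & Kaufmann, 2018), a random offset of the grid (Kao et al., 1996), and comparisons of increasing precision (as in Assadi & Wang, 2020). We first analyze the criterion and Finish. We then bound $\Phi_\lambda$ at the first deletion.

Fix $\mu\in\mathcal M_\lambda$. Put $w(n)=\sqrt{\log(nL)/n}$, which is decreasing in $n\ge1$. Let $G$ be the event that $|\hat\mu_{i,n}-\mu_i|\le w(n)$ for all $i$ and $n$. Hoeffding's inequality gives $\mathbb P[G^c]\le4K/L^2$.

**Lemma 5.** We always have $M_i\ge L/D$, and $\mathbb E[\tau_{\rm stop}\mathbf 1_{G^c}]\le C$. On $G$, all labels are correct and
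$$
M_i=L/d_i+O(\sqrt{L\log L}),\qquad\hat L=L+O(\sqrt{L\log L}).
$$

*Proof.* The bound $M_i\ge L/D$ follows from (2). On $G$, for $n\ge L/D$, the estimate $\hat\mu_{i,n}$ is on the correct side of $\xi$ and
$$
d(\hat\mu_{i,n},\xi)=d_i+O\big(\sqrt{(\log L)/L}\big).
$$
Since $d_i\ge2\eta^2$, the claims on $G$ follow from (2).

For $n\ge CL$, Pinsker's inequality shows that $M_i>n$ implies $|\hat\mu_{i,n}-\xi|<\eta/2$. This has probability at most $2e^{-n\eta^2/2}$. Hence $\mathbb E[M_i^2]\le CL^2$, and the Cauchy–Schwarz inequality gives $\mathbb E[\tau_{\rm stop}\mathbf 1_{G^c}]\le C$. ∎

**Lemma 6.** Let $N$ be the vector of counts when Finish starts. On $G$,
$$
\tau_\lambda\le T_\lambda L+C\,\Phi_\lambda(N,L)+CL^{2/3}\sqrt{\log L}.
$$

*Proof.* Let $S$ attain the minimum in $\Phi_\lambda(N,L)$. If $S$ contains a bad arm, then $\Gamma(S)\ge2\eta$, and the claim follows from $\tau_{\rm stop}\le CL$. Assume therefore that all arms of $S$ are good.

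Let $N_i'\le N_i+CL^{2/3}$ be the counts after step 1, and put $r_i=M_i-N_i'\ge0$. On $G$, the arms ranked in step 2 are exactly the active good arms, and
$$
|\hat r_i-r_i|\le CL^{2/3}\sqrt{\log L}.
$$

Suppose that $p<\lambda$ arms have been output by then. The set $S$ contains at least $\lambda-p$ active arms, and Finish next completes the $\lambda-p$ arms with the smallest $\hat r_i$. Therefore
$$
\tau_\lambda\le\sum_iN_i'+\sum_{i\in S}r_i+CL^{2/3}\sqrt{\log L}
=\sum_{i\in S}M_i+\sum_{i\notin S}N_i'+CL^{2/3}\sqrt{\log L}.
$$
The same inequality is immediate if $p\ge\lambda$. Lemma 5 and (1) complete the proof. ∎

By Lemmas 5 and 6, it remains to bound $\Phi_\lambda(N,L)$ on $G$.

*Proof of Theorem 3(i).* Here $N=0$, so $\Phi_\lambda(N,L)=0$. ∎

For the other two strategies, let $u$ be the epoch of the first deletion. For large $L$, no deletion occurs in the initial placement of Ladder. On $G$ we have $n_u\le CL$, because either $u=0$ or some arm reached $n_u$ pulls without being deleted. We also use that, for bounded $|j-i|$, the number $n_j$ is within constant factors of $n_i^{q^{j-i}}$.

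*Proof of Theorem 3(ii).* Let
$$
H=\{a_j:\ \max\{0,u-\lambda+1\}\le j\le u,\ \ n_{j+1}>L^\beta\}.
$$
Then $|H|\le\lambda$, and every arm outside $H$ has at most $n_{u-\lambda+1}+CL^\beta$ pulls.

Each index $j$ in the definition of $H$ satisfies $n_j^\beta\ge cL^{\beta^2/q}=cL^{2-2\beta}$. Hence, on $G$,
$$
\max_i\mu_i-\mu_{a_j}\le2w(\lceil n_j^\beta\rceil)\le CL^{\beta-1}\sqrt{\log L}.
$$
Extend $H$ to a set $S$ of size $\lambda$ by adding the best remaining arms. Then $\Gamma(S)\le CL^{\beta-1}\sqrt{\log L}$, and so
$$
\Phi_\lambda(N,L)\le Kn_{u-\lambda+1}+CL^\beta\sqrt{\log L}.
$$

For $\lambda\ge2$, the claim follows from $n_{u-\lambda+1}\le CL^{q^{1-\lambda}}$. For $\lambda=1$, averaging over $U$ gives
$$
\mathbb E[n_u\mathbf 1_G]\le2\int_0^\infty e^{q^x}\,\mathbf 1\{e^{q^x}\le CL\}\,dx
=\frac2{\log q}\int_e^{CL}\frac{dy}{\log y}=O\Big(\frac L{\log L}\Big).\qquad∎
$$

*Proof of Theorem 3(iii).* By the choice of parameters, $q^k=\rho(\gamma)$ and $q^{\lambda-1}=1/\gamma$. The current floor therefore satisfies $n_{u-\lambda+1}\le C_1L^\gamma$ for a constant $C_1$.

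Let $j$ be the smallest index with $n_j>C_1L^\gamma$. Every floor so far is below $j$, and $j\ge1$ for large $L$. Moreover $n_{j-k}\ge cL^{\gamma/\rho(\gamma)}=cL^{2-2\gamma}$, so
$$
\epsilon:=2k\,w(n_{j-k})\le CL^{\gamma-1}\sqrt{\log L}.
$$

At any time up to the first deletion, let $H$ be the set of arms on rungs $j$ and above. Let $W$ be the set of arms on rungs $j-k,\dots,j-1$. Initially $H$ is empty. An arm leaves $W$ or enters $H$ only through a move from rung $j-1$ to rung $j$ in step 2. Just before such a move of an arm $a$, two facts hold.

- **$|W|\ge k+1$.** If the floor is at least $j-k$, then $W$ contains the $k+1$ arms placed on the floor in this epoch. Otherwise rung $j-1$ holds two arms, and each of the other $k-1$ rungs of $W$ holds one.
- **$\mu_a\ge\max_{i\in W}\mu_i-\epsilon$.** Every other arm of $W$ lost the comparison on its rung in this epoch, and each winner below rung $j-1$ entered the comparison on the next rung. At most $k$ comparisons therefore link that arm to $a$. On $G$, each has error at most $2w(n_{j-k})$.

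From the first such move onward, $|W|\ge k$. Let $z$ be the $k$-th smallest mean in $W$. Arrivals in $W$ do not increase $z$.

When $a$ leaves, the new value $z'$ satisfies $z'\le\mu_a+\epsilon$. It also satisfies $z'\le z+\epsilon$, because either $\mu_a\le z$, or $\mu_a>z$ and then $z'=z$.

There are at most $K$ departures. At the first deletion $H$ is nonempty, since the deleted arm has at least $L/D>n_{j-1}$ pulls. At that time, therefore,
$$
z\le\min_{i\in H}\mu_i+K\epsilon .
$$

Let $S$ consist of all arms except the $k$ worst arms outside $H$, so that $|S|=\lambda$. The omitted arms have means at most $z$, and none of them is better than an arm of $S\setminus H$. Hence $\Gamma(S)\le K\epsilon$. Each omitted arm has at most $n_{j-1}\le C_1L^\gamma$ pulls. It follows that $\Phi_\lambda(N,L)\le CL^\gamma\sqrt{\log L}$, which proves the claim. ∎
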